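# A Phase Transition for Tied Residuals in Group Lasso Regularized Rank Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wilcoxon rank regression makes some residuals exactly equal. The pattern of these ties enters both the Newton systems and the convergence theory of current solvers. We determine this pattern for Gaussian designs with arbitrary covariance, signal, groups and regularization parameter, allowing errors as heavy-tailed as the Cauchy law. Tie sizes follow an explicit mixture of Borel distributions, and the largest tie undergoes a sharp transition from order $\log n$ to order $n$. For Gaussian errors the transition occurs when the rank Lasso selects $n/\sqrt2$ variables, or when an unpenalized fit has $n/\sqrt2$ covariates. At that point the largest tie has size $n^{4/5+o(1)}$. Two consequences follow. The nondegeneracy condition used to prove superlinear convergence for this problem fails once $\sqrt n\log^2n$ groups are selected. The ties of a single fit also give a consistent estimate of the law of the out-of-sample error.

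## 1 Introduction

We study the linear model $y=X\beta^*+\epsilon$, with $X\in\mathbb R^{n\times p}$, and the estimator

$$
\hat\beta\in\arg\min_{\beta}\ \{L(y-X\beta)+\lambda\Psi(\beta)\},\qquad
L(s)=\frac1{2n}\sum_{i<j}|s_i-s_j|,\qquad
\Psi(\beta)=\sum_l w_l\|\beta_{\mathcal G_l}\|. \tag{1}
$$

The groups $\mathcal G_l$ partition the coordinates, and $w_l>0$. For $\lambda=0$ this is the Wilcoxon estimator of Jaeckel (1972). For singleton groups it is the rank Lasso of Wang et al. (2020). The general case is due to Lin, Shi, Xiao and Zhang (2025), whose loss differs from ours by a constant factor.

Because $L$ has a kink wherever two coordinates agree, the residual vector $\hat s=y-X\hat\beta$ has repeated entries even when the errors are continuous. A *tie* is a maximal set of observations with a common residual. Let $N_m$ be the number of ties of size $m\ge1$, and let $M$ be the largest size. Put

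$$
k=\sum_m(m-1)N_m=n-\#\{\text{distinct residuals}\}.
$$

Lin et al. (2025) solve (1) by a proximal augmented Lagrangian method whose Newton matrices have one rank-one term for each nontrivial tie. Their proof of superlinear convergence assumes a nondegeneracy condition, (B4). It requires the vectors $X_i-X_j$, taken over all tied pairs and restricted to the selected groups, to be linearly independent. A single tie of size three violates it. This raises the question of which ties rank regression actually produces.

We show that ties grow with $k$ much as the components of a random graph grow with its number of edges. Triple ties are present once $k$ slightly exceeds $\sqrt n$. When $k$ is proportional to $n$, the sizes follow a Borel mixture. Past an explicit critical value of $k/n$, a positive fraction of all residuals are equal, so that the fit passes exactly through these observations up to an intercept. To our knowledge, neither the size distribution nor the transition was known for rank regression.

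Existing theory for rank regression bounds the estimation error (Wang et al., 2020; Lin et al., 2025), or linearizes the estimator when $p$ is much smaller than $n$ (Tu et al., 2026). Proportional asymptotics for convex estimators approximate the residuals by a proximal mapping (El Karoui et al., 2013; Thrampoulidis et al., 2018). That approximation concerns empirical distributions, whereas small ties are decided by spacings of order $1/n$. We therefore compare the two problems on arbitrary events by the Kac–Rice formula. The comparison uses Gordon's auxiliary problem, as in Thrampoulidis et al. (2018), and the matching expansion of Godsil and Gutman (1981). Asgari et al. (2025) previously applied the Kac–Rice formula to convex risk minimization.

The proximal mapping of $L$ describes a one-dimensional gas of sticky gravitating particles (Martin and Piasecki, 1996). For homogeneous initial positions, Giraud (2001) and Vysotsky (2008) found the number of clusters. Lifshits and Shi (2005) found the logarithmic size of the largest cluster before collapse, and Giraud (2005) found a link with the additive coalescent. Lemma 3 below belongs to this line of work, and we prove it for completeness. Radchenko and Mukherjee (2017) studied the macroscopic behavior of the same mapping as a clustering method.

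Section 2 states the main results, and Section 3 analyzes the KKT system. Section 4 evaluates our formulas on published fits, and Section 5 concludes. The remaining proofs are in the appendices.

**Notation.** The Euclidean norm is $\|\cdot\|$, and $\phi,\Phi$ are the standard normal density and distribution function. We write $\operatorname{Prox}_{tL}(Y)=\arg\min_s\{tL(s)+\|s-Y\|^2/2\}$. With $\varrho_i=(i-\frac{n+1}2)/n$, we have $L(s)=\sum_i\varrho_is_{(i)}$. The vectors $Z\sim N(0,I_n)$ and $H\sim N(0,I_p)$ are independent of each other and of the data. Positive constants $c,C$ may change from line to line.

## 2 The Law of the Ties

**Assumption 1.**

- **(A1) Design.** The rows of $X$ are i.i.d. $N(0,\Sigma)$ with $\Sigma$ positive definite. The vector $\beta^*$, the groups, the weights and $\lambda\ge0$ are deterministic.
- **(A2) Errors.** The errors are i.i.d. and independent of $X$. They have a positive, uniformly continuous density $f$, and $E|\epsilon_1|^\delta<\infty$ for some $\delta>0$.

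No sparsity or eigenvalue bound is assumed. The following proposition, proved in Section 3.1, identifies $k$ with the size of the fitted model.

**Proposition 1.** *Under Assumption 1, the following hold almost surely. If $\lambda=0$ and $p\le n-2$, then $k=p$. If $\lambda>0$ and the residuals are not all equal, then $k$ lies between the number of selected groups and the number of coordinates in those groups. In particular, $k=\|\hat\beta\|_0$ for such a rank Lasso fit.*

### 2.1 The Limiting Profile

Let $g_r$ be the density of $\epsilon_1+rZ_1$, let $Q_r$ be its quantile function, and put $J_r=g_r\circ Q_r$, with $J_r(0)=J_r(1)=0$. Set

$$
\hat r=\|\Sigma^{1/2}(\hat\beta-\beta^*)\|,\qquad \hat\kappa=k/n .
$$

Given the data, $g_{\hat r}$ is the density of the prediction error at a new observation.

Let $\mu_{a,u,b}$ be the triangular distribution on $[a,b]$ with mode $u$, which is a point mass if $a=b$. For $J\in C[0,1]$ positive on $(0,1)$, define

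$$
\Theta_J(u)=\min_{0\le a\le u\le b\le1}\int\frac{d\mu_{a,u,b}}{J},\qquad
\tau_{J,t}(u)=\begin{cases}tJ(u),&t<\Theta_J(u),\\ 1,&t\ge\Theta_J(u),\end{cases}\qquad
K_J(t)=\int_0^1\tau_{J,t}.
$$

Since $\Theta_J\le1/J$, we have $0\le\tau_{J,t}\le1$. The number $\tau_{J,t}(u)$ will be the fraction of adjacent residuals that are equal near quantile level $u$.

By Lemma 2, each $\kappa\in[0,1)$ equals $K_{J_r}(t)$ for exactly one $t$. With that $t$, define

$$
\mathrm b_m(\tau)=(1-\tau)\frac{(m\tau)^{m-1}e^{-m\tau}}{m!},\qquad
\nu_m(r,\kappa)=\int_0^1\mathrm b_m(\tau_{J_r,t}(u))\,du,\qquad
\kappa_c(r)=\frac{\int g_r^2}{\max g_r}.
$$

For $\tau<1$, the numbers $\mathrm b_m(\tau)/(1-\tau)$ form the Borel distribution, whose mean is $1/(1-\tau)$. For $\kappa\le\kappa_c(r)$ the profile is simply $\kappa J_r/\int g_r^2$. In particular,

$$
\nu_m(r,\kappa)\sim\frac{m^{m-1}}{m!}\,\frac{\int g_r^m}{(\int g_r^2)^{m-1}}\,\kappa^{m-1}\qquad(\kappa\to0). \tag{2}
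$$

### 2.2 The Borel Law and the Phase Transition

**Theorem 1.** *Suppose Assumption 1 holds. Fix $A\ge1$, $\eta\in(0,1/2)$ and $m\ge1$. There are $c,C,n_0$, depending only on $f,A,\eta,m$, with the following property. If $n\ge n_0$ and $p\le n^A$, then with probability at least $1-n^{-A}$ every solution of (1) with $\hat\kappa\le1-\eta$ satisfies:*

1. *$|N_m-n\nu_m(\hat r,\hat\kappa)|\le\eta\,(n\hat\kappa^{m-1}+\log^4n)$.*
2. *If $\hat\kappa\le\kappa_c(\hat r)-\eta$, then $M\le C\log n$. If $\hat\kappa\ge\eta$, then $M\ge c\log n$.*
3. *If $\hat\kappa\ge\kappa_c(\hat r)+\eta$, then $M\ge cn$.*

The covariance, signal and penalty thus act on these counts only through $\hat r$ and $\hat\kappa$. For Gaussian errors even $\hat r$ drops out, because $\nu_m$ and $\kappa_c$ are invariant under changes of location and scale.

**Theorem 2.** *If the errors in Theorem 1 are Gaussian, then $\kappa_c\equiv1/\sqrt2$, and the following may be added to its conclusions.*

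1. *If $\hat\kappa\ge1/\sqrt2+\eta$, then $|M/n-\zeta|\le\eta$, where $\zeta=2\Phi(x)-1$ and $x>0$ is the unique solution of*
$$
\hat\kappa=\zeta+\frac{2x\,(1-\Phi(\sqrt2\,x))}{\sqrt\pi\,\zeta}. \tag{3}
$$
2. *If $|k-n/\sqrt2|\le n^{3/5}$, then*
$$
n^{4/5}(\log n)^{-2}\le M\le Cn^{4/5}(\log n)^{1/5}.
$$

Without a penalty, each error law has a single critical value of $p/n$.

**Theorem 3.** *Suppose Assumption 1 holds with $f$ fixed, $\lambda=0$ and $p/n\to\kappa\in(0,1)$. The equation $12r^2(\max g_r)\int g_r^2=1$ has a unique root $r_*$, and $\kappa_*:=\kappa_c(r_*)$ lies in $(0,3/\pi)$.*

1. *If $\kappa<\kappa_*$, then $c\log n\le M\le C\log n$ with probability tending to one. Moreover, $\hat r$ converges in probability to the unique root of $12r^2(\int g_r^2)^2=\kappa$.*
2. *If $\kappa>\kappa_*$, then $M\ge cn$ with probability tending to one.*

**Remark 1.** Since $A$ is arbitrary, Theorems 1 and 2 and the results of Section 2.3 hold simultaneously for polynomially many deterministic values of $\lambda$. They therefore cover any data-driven choice from such a grid, including the simulation-based parameter of Lin et al. (2025) after rounding.

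### 2.3 Consequences for Nondegeneracy and Tuning

**Corollary 1.** *Suppose Assumption 1 holds, $\lambda>0$, $p\le n^A$ and $n\ge n_0(f,A)$. With probability at least $1-n^{-A}$, every solution that selects at least $\sqrt n\log^2n$ groups has three equal residuals, and hence violates condition (B4) of Lin et al. (2025).*

For Gaussian errors and $\sqrt n\log^2n\le k=o(n)$, formula (2) gives $N_3\sim\sqrt3\,k^2/n$. The corollary concerns the hypothesis of their convergence theorem. It does not suggest that their algorithm is slow: by Lemma 1, large ties do not make the KKT system singular.

The ties also carry statistical information. Let $\hat z$ be a dual solution, so that $\hat z\in\partial L(\hat s)$ and $X^\intercal\hat z\in\lambda\partial\Psi(\hat\beta)$. With $w=\lfloor\sqrt n\rfloor$, define

$$
q_j=\frac nw\big(\hat s_{(j+w)}-\hat s_{(j)}\big),\qquad
\hat t=\inf\Big\{x>0:\sum_{j=1}^{n-w}\frac x{x+q_j}\ge k\Big\},\qquad
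\hat Y=\hat s+\hat t\hat z .
$$

**Theorem 4.** *The following may be added to the conclusions of Theorem 1:*

$$
\sup_x\Big|\frac1n\#\{i:\hat Y_i\le x\}-\int_{-\infty}^xg_{\hat r}\Big|\le\eta .
$$

Computing $\hat Y$ requires no refitting and no knowledge of $\Sigma$ or $f$. Corrected residuals of this form are known for differentiable losses, where the multiplier is computed from second derivatives (Rad and Maleki, 2020; Bellec and Shen, 2022). Here it is read off from the ties.

**Remark 2.** The functional $\iint e^{-(x-x')^2}g_r(x)g_r(x')\,dx\,dx'$ is strictly decreasing in $r$, as its Fourier representation shows. It is also Lipschitz in the Kolmogorov distance. Among the fits on a grid that have $\hat\kappa\le1-\eta$, choose the one maximizing $\sum_{i,j}e^{-(\hat Y_i-\hat Y_j)^2}$. By Theorem 4, this choice attains the smallest $\hat r$ among those fits up to $o(1)$, provided that smallest value stays bounded.

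## 3 Analysis of the KKT System

In this section $n\ge3$, and $\epsilon$ is a fixed vector with distinct entries. Write $X=G\Sigma^{1/2}$, $\gamma=\Sigma^{1/2}(\beta-\beta^*)$ and $h(\gamma)=\lambda\Psi(\beta)$. Define

$$
\mathcal N=\{\omega=(z,\gamma,s,v):\ z\in\partial L(s),\ v\in\partial h(\gamma),\ z\ne0,\ \gamma\ne0\}.
$$

Put $\bar z=z/\|z\|$ and $\bar\gamma=\gamma/\|\gamma\|$. We consider two random maps on $\mathcal N$:

$$
\begin{aligned}
S_G(\omega)&=\big(s-\epsilon+G\gamma,\ \ v-G^\intercal z\big),\\
S_{Z,H}(\omega)&=\big(s-\epsilon-\|\gamma\|Z+\langle H,\gamma\rangle\bar z,\ \ v-\|z\|H+\langle Z,z\rangle\bar\gamma\big).
\end{aligned}
$$

The zeros of $S_G$ are the KKT points of (1) with $z,\gamma\neq0$. An *auxiliary point* is a zero of $S_{Z,H}$ at which $\alpha:=\langle H,\bar\gamma\rangle$ and $\alpha':=\langle Z,\bar z\rangle$ are positive. At such a point,

$$
s=\operatorname{Prox}_{tL}(\epsilon+rZ),\qquad s+tz=\epsilon+rZ,\qquad\text{where } r=\|\gamma\|,\quad t=\alpha r/\|z\|. \tag{4}
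$$

We use the Kac–Rice formula in the following form (Azaïs and Wschebor, 2009, Chapter 6, applied in local trivializations). Let $S$ be a smooth section of a rank-$d$ vector bundle over a $d$-dimensional manifold. Suppose $S$ is affine in a finite-dimensional Gaussian vector, and each $S(\omega)$ has a density $p_\omega$ on its fiber. Then almost surely all zeros of $S$ are nondegenerate. For every nonnegative measurable function $W$ of $\omega$ and the Gaussian vector,

$$
E\sum_{S(\omega)=0}W=\int p_\omega(0)\,E\big[W\,|\det DS(\omega)|\ \big|\ S(\omega)=0\big]\,d\omega . \tag{5}
$$

### 3.1 Regularity of the KKT Points

Let $\mathcal M\subset\mathcal N$ be the set where $z\in\operatorname{ri}\partial L(s)$ and $v\in\operatorname{ri}\partial h(\gamma)$. It is relatively open in $\mathcal N$ and is a smooth manifold of dimension $n+p$. Its complement is semialgebraic and has smaller dimension.

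**Lemma 1.** *Almost surely every zero of $S_G$ lies in $\mathcal M$, and both $S_G$ and $S_{Z,H}$ have nonsingular derivatives at all their zeros in $\mathcal M$.*

*Proof.* Both maps satisfy

$$
\langle S(\omega),(z,\gamma)\rangle=e(\omega):=L(s)-\langle\epsilon,z\rangle+\langle v,\gamma\rangle. \tag{6}
$$

The graph of $\partial L$ is a finite union of products $\mathcal C\times\mathcal F$. Here $\mathcal C$ is the cone of vectors with a given weak ordering, and $\mathcal F$ is a relatively open face of the permutohedron $\partial L(0)$. On each product, $L(s)-\langle\epsilon,z\rangle$ is affine. Edges of the permutohedron are parallel to differences of coordinate vectors, and $\epsilon$ has distinct entries. So this affine function is constant only when $\mathcal C=\mathbb R\mathbf 1$ and $\mathcal F$ is a vertex. Such a product has dimension $1\le n-2$.

It follows that $\mathcal M_0=\mathcal M\cap\{e=0\}$ is a smooth hypersurface on which $De\ne0$, and that the rest of $\{e=0\}$ has dimension at most $n+p-2$. For given $\omega$ with $e(\omega)=0$, the matrices with $S_G(\omega)=0$ form an affine space of dimension $(n-1)(p-1)$. The matrices having a zero outside $\mathcal M$ therefore form a semialgebraic set of dimension at most $np-1$, which is null.

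On $\mathcal M_0$, both maps are sections of the bundle with fiber $(z,\gamma)^\perp$. Each equals $(s-\epsilon,v)$ plus three independent centered Gaussian terms:

- a term in $z^\perp\times\{0\}$ with covariance $\|\gamma\|^2I$;
- a term in $\{0\}\times\gamma^\perp$ with covariance $\|z\|^2I$;
- the term $\xi\,(\|\gamma\|\bar z,-\|z\|\bar\gamma)$, where $\xi=\bar z^\intercal G\bar\gamma$ for $S_G$, and $\xi=\alpha-\alpha'$ for $S_{Z,H}$.

These terms span the fiber, so the zeros are almost surely nondegenerate along $\mathcal M_0$. At a zero, (6) gives $(z,\gamma)^\intercal DS=De$. Hence the Jacobians along $\mathcal M$ and along $\mathcal M_0$ differ by a nonzero factor, which depends only on $\omega$. ∎

*Proof of Proposition 1.* If $\hat\beta=\beta^*$, then $X^\intercal\nabla L(\epsilon)\in\lambda\partial\Psi(\beta^*)$. This has probability zero unless $\lambda>0$ and $\beta^*=0$, in which case all the counts vanish. If the residuals are not all equal, then $\hat z\ne0$ because $\langle\hat z,\hat s\rangle=L(\hat s)>0$. For $\lambda=0$ and $p\le n-2$ this holds almost surely, since $\epsilon\notin\operatorname{span}(\mathbf 1,X)$. So Lemma 1 applies.

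Let $T$ be the $k$-dimensional space of vectors that sum to zero on each tie. Let $\mathcal S$ be the set of coordinates in selected groups. In the original coordinates, a tangent vector to $\mathcal M$ has $dz\in T$, $ds\in T^\perp$ and $d\beta$ supported on $\mathcal S$. On $\mathcal S$, $dv$ is the Hessian of $\lambda\Psi$ applied to $d\beta$, and elsewhere $dv$ is free. By Lemma 1, the equations $ds+X\,d\beta=0$ and $dv=X^\intercal dz$ have only the trivial solution.

Taking $d\beta=0$ shows that $X_{\mathcal S}^\intercal$ is injective on $T$, so $k\le|\mathcal S|$. Next take $dz=0$, and let $d\beta$ be a multiple of $\hat\beta_{\mathcal G_l}$ on each selected group. The Hessian vanishes on these directions, so the projection of $X\,d\beta$ onto $T$ is injective on them. Hence $k$ is at least the number of selected groups. For $\lambda=0$, $d\beta$ is free and $dv=0$, and the same two arguments give $k=p$. ∎

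### 3.2 Comparison with a Proximal Mapping

**Proposition 2.** *For every Borel set $\mathcal A\subset\mathcal N$,*

$$
P(S_G\text{ has a zero in }\mathcal A)\le\sqrt{2\pi}\,E\big[(\|Z\|+\|H\|)\,\mathbb I\{\mathcal A\text{ contains an auxiliary point}\}\big].
$$

*Proof.* Auxiliary points correspond to the saddle points of

$$
\|\gamma\|\langle Z,z\rangle-\|z\|\langle H,\gamma\rangle+\langle\epsilon,z\rangle-L^*(z)+h(\gamma)
$$

on $\{\langle H,\gamma\rangle>0\}\times\{\langle Z,z\rangle>0\}$. This function is convex–concave there, so its saddle points form a convex set. On that set $(s,v)$ is a continuous function of $(z,\gamma)$. Auxiliary points in $\mathcal M$ are isolated by Lemma 1, so almost surely there is at most one.

It therefore suffices to show that the integrand of (5) for $S_G$, with $W=1$, is at most the integrand for $S_{Z,H}$ with

$$
W=\sqrt{2\pi}\,(\alpha+\alpha')\,\mathbb I\{\alpha,\alpha'>0\}.
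$$

Fix $\omega\in\mathcal M_0$. The condition $S(\omega)=0$ fixes the three Gaussian terms listed in the proof of Lemma 1. The first two have the same densities for both maps. The third contributes $\phi(\xi)$ for $S_G$. For $S_{Z,H}$, put $x=\alpha\alpha'$. On the half-line $\{\alpha-\alpha'=\xi,\ \alpha,\alpha'>0\}$, the variable $x$ ranges over $(0,\infty)$, and

$$
\sqrt{2\pi}\,(\alpha+\alpha')\,\phi(\alpha)\phi(\alpha')\,d\alpha'=\phi(\xi)\,e^{-x}dx .
$$

With derivatives taken along $\mathcal M$, it remains to prove

$$
E\big[|\det DS_G|\ \big|\ S_G(\omega)=0\big]\le\int_0^\infty|\det DS_{Z,H}|\,e^{-x}dx. \tag{7}
$$

Let $P$ and $P'$ project onto $z^\perp$ and $\gamma^\perp$. Let $G_0$ be the unique matrix with $G_0\gamma=\epsilon-s$, $G_0^\intercal z=v$ and $PG_0P'=0$. Given $S_G(\omega)=0$, we have $G=G_0+G'$, where $G'=PGP'$ keeps its unconditional law. Given $S_{Z,H}(\omega)=0$, we have $\bar zH^\intercal-Z\bar\gamma^\intercal=G_0$.

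Write tangent vectors as $(dz,d\gamma)=\mathsf A d$ and $(ds,dv)=\mathsf B d$, with $d\in\mathbb R^{n+p}$. Subdifferentials are monotone, so $\langle\mathsf Ad,\mathsf Bd\rangle\ge0$. Differentiation gives

$$
DS=\mathsf B+\left[\begin{pmatrix}0&G_0\\-G_0^\intercal&0\end{pmatrix}+\Delta\right]\mathsf A,
\qquad
\Delta_G=\begin{pmatrix}0&G'\\-G'^\intercal&0\end{pmatrix},\quad
\Delta_{Z,H}=\begin{pmatrix}tP&0\\0&t'P'\end{pmatrix}.
$$

Here $t=\alpha\|\gamma\|/\|z\|$ and $t'=\alpha'\|z\|/\|\gamma\|$, so $tt'=x$.

For $\theta>0$ the matrix $\mathsf A+\theta\mathsf B$ is invertible and has the same monotonicity property. By letting $\theta\downarrow0$, we may assume in (7) that $\mathsf A$ is invertible. Then $DS=(\Lambda+\Delta)\mathsf A$, where $d^\intercal\Lambda d\ge0$ for all $d$. A matrix with this property has nonnegative principal minors in every orthonormal basis. In particular, $\det(\Lambda+\Delta)\ge0$ for both choices of $\Delta$.

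Choose orthonormal bases containing $\bar z$ and $\bar\gamma$. Let $c_{ij}\ge0$ be the sum of the principal minors of $\Lambda$ obtained by deleting $i$ basis vectors of $z^\perp$ and $j$ basis vectors of $\gamma^\perp$. Then

$$
\det(\Lambda+\Delta_{Z,H})=\sum_{i,j}c_{ij}t^it'^j\ge\sum_ic_{ii}x^i .
$$

Now expand $\det(\Lambda+\Delta_G)$ over permutations. A term has nonzero mean only if each entry of $G'$ that it uses is taken from both of its positions. Each such pair is a transposition and contributes mean $+1$. The pairs form a matching, and two given sets of size $i$ have $i!$ matchings. Hence

$$
E\det(\Lambda+\Delta_G)=\sum_ii!\,c_{ii}=\int_0^\infty\sum_ic_{ii}x^ie^{-x}dx .
$$

This proves (7). ∎

## 4 Numerical Illustration

Fits beyond the critical value occur in routine experiments. Table 1 of Lin et al. (2025) reports rank Lasso fits with Gaussian design, $n=500$, $p=8000$ and 80 nonzero coefficients. For the three Gaussian error laws, their false positive and false negative counts give the following values.

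| Noise | Selected variables $k$ | $k/n$ | Limit of $M/n$ from (3) |
|---|---|---|---|
| $N(0,0.25)$ | 385 | 0.770 | 0.55 |
| $N(0,1)$ | 427 | 0.854 | 0.78 |
| $N(0,2)$ | 416 | 0.832 | 0.73 |

The limit formula predicts that more than half of the residuals coincide in each of these fits. The last column only evaluates (3). We have not rerun the experiments, and finite-sample deviations at $n=500$ may be appreciable.

## 5 Conclusion

Under Gaussian design, the tie sizes of regularized Wilcoxon regression follow a Borel mixture governed by two scalars, and a giant tie appears at an explicit threshold. This shows that an existing nondegeneracy condition fails for large models, and it gives an estimate of prediction error from one fit.

Three questions remain open. We have not treated non-Gaussian designs. We have not proved that triple ties are absent when $k=o(\sqrt n)$, where Theorem 1 gives only $N_3=o(\log^4n)$. At the critical point we obtain the exponent $4/5$ but not a limit law.

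## Appendix A Properties of the Profile

To make the range of $r$ compact, write $r=\tan\vartheta$ and

$$
Y(\vartheta)=\epsilon\cos\vartheta+Z\sin\vartheta,\qquad \vartheta\in[0,\pi/2].
$$

Let $Q^\vartheta$ be the quantile function of $Y_1(\vartheta)$, and put $J^\vartheta=1/(Q^\vartheta)'$. Since $L$ is positively homogeneous, this rescaling only multiplies $s$ and $t$ in (4) by $\cos\vartheta$.

The density of $Y_1(\vartheta)$ is positive and depends continuously on $\vartheta$ in $C_0(\mathbb R)$. To see this, condition on $Z_1$ when $\vartheta<\pi/2$ and on $\epsilon_1$ when $\vartheta>0$. Consequently $\vartheta\mapsto J^\vartheta$ is continuous in $C[0,1]$.

**Lemma 2.** *The minimum defining $\Theta_J(u)$ is attained, and it is jointly continuous in $J$ and $u\in(0,1)$. For $J=J^\vartheta$, the following hold.*

1. *For each $t$, the set $\{u:\Theta_J(u)=t<1/J(u)\}$ is countable.*
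2. *The map $(\vartheta,t)\mapsto\tau_{J,t}$ is continuous in $L^1(0,1)$.*
3. *For each $t$, we have $\Theta_J>t$ on some interval. The function $K_J$ is an increasing bijection from $[0,\infty)$ onto $[0,1)$, and $K_J(t)=t\int J$ for $t\le t_c:=1/\max J$.*

*Proof.* The integral $\int J^{-1}d\mu_{a,u,b}$ is the supremum over $\theta>0$ of the continuous functions $\int(J+\theta)^{-1}d\mu_{a,u,b}$. So the minimum is attained and is lower semicontinuous. By monotone convergence and continuity, it also equals the infimum over $0<a<u<b<1$. This gives upper semicontinuity.

Let $V$ be an antiderivative of $Q^\vartheta(u)-t(u-\frac12)$, extended to $[0,1]$ with values in $(-\infty,\infty]$. Put $W_u(x)=V(x)-V(u)-V'(u)(x-u)$. Since $V''=1/J-t$, Taylor's formula gives

$$
\frac{b-a}2\Big(\int\frac{d\mu_{a,u,b}}J-t\Big)=\frac{W_u(a)}{u-a}+\frac{W_u(b)}{b-u}, \tag{8}
$$

with $0/0=0$. Thus $\Theta_J(u)\ge t$ exactly when the tangent at $u$ lies below $V$.

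If $\Theta_J(u)=t<1/J(u)$, this tangent touches $V$ at a second point. There are countably many such lines, because each gives a different affine piece of the convex minorant of $V$. On each line, the contact points with $V''>0$ are isolated. This proves part 1. At every other $u$, the value $\tau_{J,t}(u)$ is continuous in $(\vartheta,t)$, which gives part 2.

Since $V'$ tends to $-\infty$ at $0$ and to $+\infty$ at $1$, the function $V$ has an interior minimizer, where $\Theta_J\ge t$. Applying this with $t+1$ gives an interval on which $\Theta_J>t$. The profile is nondecreasing in $t$, so $K_J$ is strictly increasing and less than one. Finally, $K_J(t)\ge\int\min(1,tJ)\to1$, and $\Theta_J\ge t_c$ everywhere. ∎

Note that $K_J(t_c)=\int J/\max J=\kappa_c(r)$.

## Appendix B Ties of the Proximal Mapping

### B.1 A Criterion and the Homogeneous Case

For integers $a<j<b$, the *tent* $(a,j,b)$ gives index $i$ the weight $(i-a)/(j-a)$ on $[a,j]$ and $(b-i)/(b-j)$ on $[j,b]$. It has peak $j$, width $w=b-a$ and total weight $w/2$.

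Let $Y_1\le\dots\le Y_n$, $D_i=n(Y_{i+1}-Y_i)$ and $s=\operatorname{Prox}_{tL}(Y)=Y-tz$. Then $s$ is the isotonic regression of $Y-t\varrho$ (Lin et al., 2019). Equivalently, it is the slope sequence of the convex minorant of the partial sums. Call gap $j$ *closed* if $s_j=s_{j+1}$.

The mean of $Y-t\varrho$ over $(j,b]$ minus its mean over $(a,j]$ is a positive multiple of the tent average of $D-t$. This gives the first two facts below, and the third describes $\partial L(s)$.

- **(T1)** Gap $j$ is closed if and only if some tent in $[0,n]$ with peak $j$ has $D$-average at most $t$.
- **(T2)** If $(a,b]$ is a tie, every tent $(a,j,b)$ has $D$-average at most $t$.
- **(T3)** On a tie $(a,b]$, the vector $z$ ranges over the convex hull of the permutations of $(\varrho_{a+1},\dots,\varrho_b)$.

Let $R_m=\sum_i(i-m+1)_+N_i$ count the runs of $m-1$ consecutive closed gaps. Then $R_1=n$, $R_2=k$ and $N_m=R_m-2R_{m+1}+R_{m+2}$. For $\tau<1$ put

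$$
\pi_m(\tau)=\sum_i(i-m+1)_+\mathrm b_i(\tau)=1-(m-1)(1-\tau)+\sum_{i<m}(m-1-i)\mathrm b_i(\tau).
$$

The last expression extends $\pi_m$ smoothly to $[0,1]$, with $\pi_m(1)=1$. We have $\mathrm b_m=\pi_m-2\pi_{m+1}+\pi_{m+2}$, and $\pi_m(\tau)\sim(m\tau)^{m-1}/m!$ as $\tau\to0$.

Let $(E_i)_{i\in\mathbb Z}$ be i.i.d. standard exponential variables. The normalized weights of a tent of width $w$ are at most $2/w$. The lower-tail Chernoff bound for nonnegative variables therefore gives

$$
P(\text{its }E\text{-average}\le\tau)\le e^{-(1-\tau)^2w/8},\qquad \tau<1. \tag{9}
$$

**Lemma 3.** *Let $U_j^\infty$ be the infimum of the $E$-averages over all tents with peak $j$. For $0<\tau<1$,*
$$P(U_1^\infty,\dots,U_{m-1}^\infty\le\tau)=\pi_m(\tau).$$

*Proof.* Take $n$ points with spacings $E_1,\dots,E_{n-1}$, and let $t=n\tau$. By (T1) and (9), $ER_m/n$ converges to the probability in question. By (T2) and (9), the sizes of the first and last ties are bounded in probability.

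The spacings have density $e^{-(Y_n-Y_1)}$. Change variables from $Y$ to $(s,z)$, modulo translation. On a tie of size $i$, the vector $tz$ ranges over the ordered part of a translate of $\tau$ times the standard permutohedron. The standard permutohedron has $(i-1)$-dimensional volume $i^{i-3/2}$ (Postnikov, 2009). The common value of $s$ contributes a Jacobian factor $\sqrt i$. So the tie contributes volume $(i\tau)^{i-1}/i!$.

The range $Y_n-Y_1$ is the sum of the gaps between distinct values of $s$, of $\tau i$ for each interior tie of size $i$, and of two terms depending only on the end ties. Each gap integrates to one. Each interior tie thus receives the Borel weight $(i\tau)^{i-1}e^{-i\tau}/i!$.

Given the sizes of the end ties, the interior sizes therefore form a Borel renewal sequence conditioned to hit the remaining length. By the renewal theorem, the probability of this conditioning event tends to $1-\tau>0$. So the law of large numbers survives the conditioning, and $R_m/n\to\pi_m(\tau)$ in probability. ∎

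### B.2 An Event of High Probability

For fixed $\vartheta$, on an enlarged probability space, the order statistics of $Y(\vartheta)$ are $Q^\vartheta(\Gamma_i/\Gamma_{n+1})$, where $\Gamma_i=E_0+\dots+E_{i-1}$. By the mean value theorem,

$$
D_i=\frac{E_i}{\tilde J_i},\qquad \tilde J_i=\frac{\Gamma_{n+1}}nJ^\vartheta(u_i),\qquad \Gamma_i\le\Gamma_{n+1}u_i\le\Gamma_{i+1}. \tag{10}
$$

Put $\ell=\lceil\log^2n\rceil$ and $\delta_n=(\log n)^{-1/4}$. Let $U_j$ be the smallest $E$-average over tents with peak $j$ and width at most $\ell$. For any fixed $A'$ and $m_0$, the following hold with probability at least $1-n^{-A'}$ when $n$ is large.

- **(G1)** For every interval $I\subset[0,n]$, $\ |\sum_{i\in I}(E_i-1)|\le C(\sqrt{|I|\log n}+\log n)$.
- **(G2)** For every such $I$, every $2\le m\le m_0$ and every $0\le\tau\le1-\delta_n$,
$$
\big|\#\{j\in I:U_j,\dots,U_{j+m-2}\le\tau\}-|I|\pi_m(\tau)\big|\le\delta_n(n\tau^{m-1}+\log^4n).
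$$
- **(G3)** For every integer $2\le d\le\log n$, the range $[n/4,3n/4]$ contains $\lfloor\log n/(2\log2d)\rfloor$ consecutive indices with $E_i\le1/d$.

Property (G1) is Bernstein's inequality with a union bound.

For (G2), Lemma 3 and (9) show that each indicator has mean $\pi_m(\tau)+O(e^{-c\log^{3/2}n})$. Split the indicators into $O(\ell)$ residue classes, each consisting of independent variables. Bernstein's inequality bounds the total deviation by $C(\sqrt{n\tau^{m-1}\ell\log n}+\ell\log n)$. A grid of mesh $1/n$ and monotonicity extend this to all $\tau$.

For (G3), there are at least $cn/\log n$ disjoint trials, each succeeding with probability at least $n^{-1/2}$.

By (A2), for a large constant $B$ we have $\|\epsilon\|_\infty+\|Z\|_\infty\le n^B$ with probability at least $1-n^{-5A}$. Let $\mathcal E_n$ be the event that this bound holds and that (G1)–(G3) hold at each point of a grid of $\vartheta$ with mesh $n^{-B-4}$. Taking $A'$ large gives $P(\mathcal E_n^c)=O(n^{-5A})$.

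On $\mathcal E_n$, moving $\vartheta$ to the nearest grid point changes each $D_i$ by at most $2n^{-3}$. In (T1) and (T2) this only shifts $t$ by $O(n^{-3})$. Such a shift affects none of the estimates below, so we use (10) for every $\vartheta$.

### B.3 The Limit along Sequences

The next lemma is deterministic.

**Lemma 4.** *Take $n\to\infty$ along any sequence, with outcomes in $\mathcal E_n$, $\vartheta_n\to\vartheta$ and $t_n\to t<\infty$. Put $J=J^\vartheta$. For large $n$, the ties of $\operatorname{Prox}_{t_nL}(Y(\vartheta_n))$ have the following properties, where $2\le m\le m_0$ and $u\in(0,1)$.*

1. *If $\Theta_J(u)>t$, all ties meeting the ranks $j$ with $j/n$ in some neighborhood of $u$ have size at most $\ell$. If $\Theta_J(u)<t$, all gaps in some such neighborhood are closed.*
2. *$R_m/n\to\int\pi_m(\tau_{J,t})$. In particular, $k/n\to K_J(t)$.*
3. *If $t=0$, then $R_m=nt_n^{m-1}\big(\frac{m^{m-1}}{m!}\int J^{m-1}+o(1)\big)+o(\log^4n)$.*
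4. *If $t<t_c$, then $M=O(\log n)$. If $t>0$, then $\liminf M/\log n>0$. If $t>t_c$, then $\liminf M/n>0$.*

*Proof.* By (G1) and (10), $\max_i|\tilde J_i-J(i/n)|\to0$. Tent weights are mixtures of indicators of intervals. So by (G1), a tent of width $w\ge\log n$ has $E$-average $1+O(\sqrt{\log n/w})$.

Call a tent *wide* if its width exceeds $\ell$. Let $\chi\in C[0,1]$. Approximating $\chi$ by step functions shows that, uniformly over wide tents,

$$
\text{the tent average of }\chi(i/n)E_i=\int\chi\,d\mu_{a/n,j/n,b/n}+o(1). \tag{11}
$$

Suppose $\Theta_J(u)>t$. Apply (11) with $\chi=1/(J+\theta)$ for small $\theta>0$, and use the continuity in Lemma 2. Every wide tent with $j/n$ near $u$ then has $D$-average above $t_n$, and (T2) bounds the tie sizes. If instead $\Theta_J(u)<t$, choose $0<a<u<b<1$ with $\int J^{-1}d\mu_{a,u,b}<t$. Then (11) and (T1) close all gaps near $u$. This proves part 1.

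Fix $\theta>0$. For $\ell<j<n-\ell$ and large $n$, (T1) and (10) give

$$
U_j\le t_n\big(J(j/n)-\theta\big)\ \Longrightarrow\ \text{gap }j\text{ is closed}\ \Longrightarrow\ U_j\le t_n\big(J(j/n)+\theta\big). \tag{12}
$$

The first implication always holds. The second holds whenever all wide tents at $j$ have $D$-average above $t_n$.

Place mass $1/n$ at $j/n$ for each run counted by $R_m$ that starts at $j$. Every subsequential weak limit of these measures has a density bounded by one. We identify this density almost everywhere by Lebesgue differentiation.

- Where $\Theta_J(u)>t$, it equals $\pi_m(tJ(u))$, by (12) and (G2).
- Where $\Theta_J(u)<t$, it equals one, by part 1.
- Where $\Theta_J(u)=t=1/J(u)$, it equals one, by the first implication in (12) and (G2).

The remaining points are countable by Lemma 2. This proves part 2.

If $t=0$, every wide tent has $D$-average at least $t_c-o(1)$, so both implications in (12) hold throughout. Apply (G2) on each cell of a fixed fine partition of $[0,1]$. The boundary indices contribute $O(\ell)$. Letting the mesh and $\theta$ tend to zero proves part 3.

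If $t<t_c$, then by (T2) a tie of size $w\ge2$ gives a tent of width $w$ with $E$-average at most $t_n\max_i\tilde J_i\le1-c$. Hence $w=O(\log n)$. If $t>0$, take a fixed $d\ge2$ with $1/d<t\min_{[1/4,3/4]}J$. Tents of width two then close every gap in the run supplied by (G3). If $t>t_c$, then $\Theta_J<t$ at a maximizer of $J$, and part 1 gives a tie of linear size. ∎

## Appendix C Proofs of the Main Results

### C.1 Reduction to Sequences

Each conclusion concerns only $(\hat s,\hat z,\hat r)$. Suppose that, on $\mathcal E_n$, it holds for all triples $(s,z,r)$ with $s=\operatorname{Prox}_{tL}(\epsilon+rZ)=\epsilon+rZ-tz$. Let $\mathcal A$ be the set of points of $\mathcal N$ that violate it. Apply Proposition 2 conditionally on $\epsilon$, and then the Cauchy–Schwarz inequality. The probability of a KKT point in $\mathcal A$ is at most

$$
C\sqrt{n+p}\;P(\mathcal E_n^c)^{1/2}=O(n^{-2A}).
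$$

Two kinds of KKT points lie outside $\mathcal N$. Those with $z=0$ have $k=n-1$ and are excluded by hypothesis. Those with $\gamma=0$ have $s=\epsilon$, which is the case $r=t=0$ and is covered directly on $\mathcal E_n$.

It remains to verify each conclusion on $\mathcal E_n$. If no constants $c,C,n_0$ worked, there would be a sequence of counterexamples with $n\to\infty$, $c\to0$ and $C\to\infty$. Along it, $t_n$ is bounded. Indeed, $k$ is nondecreasing in $t$, $k/n\le1-\eta$, and $K_J(t)\to1$ as $t\to\infty$. After passing to a subsequence we are in the setting of Lemma 4, and it suffices to check the conclusions there.

### C.2 Proofs of Theorem 1 and Corollary 1

Take $m_0=m+2$. Let $\tilde t_n$ solve $K_{J^{\vartheta_n}}(\tilde t_n)=k/n$. Lemmas 2 and 4 give $\tilde t_n\to t$. Hence $N_m/n$ and $\nu_m(r_n,k/n)$ both converge to $\int\mathrm b_m(\tau_{J,t})$. This proves part 1 when $t>0$ or $m=1$.

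If $t=0$, Lemma 4(3) applied to $R_2=k$ gives $n\tilde t_n=nt_n(1+o(1))+o(\log^4n)$. Applying it to $R_m$, $R_{m+1}$ and $R_{m+2}$ then gives

$$
N_m=n\tilde t_n^{\,m-1}\Big(\frac{m^{m-1}}{m!}\int J^{m-1}+o(1)\Big)+o(\log^4n).
$$

The quantity $n\nu_m$ has the same expansion, and $\tilde t_n\sim k/(n\int J)$. This completes part 1.

Parts 2 and 3 follow from Lemma 4(4), because $K_J$ is strictly increasing and $\kappa_c(r_n)\to K_J(t_c)$. ∎

For the corollary, Proposition 1 shows that either all residuals are equal or $k\ge\sqrt n\log^2n$. If $k>n/2$, some tie has size at least three by counting.

For $\kappa\le1/2$ we have $\nu_3(r,\kappa)\ge c_1\kappa^2$, uniformly in $r$, for some $c_1\in(0,1)$. For small $\kappa$ this follows from the formula $\tau=\kappa J/\int J$ and Jensen's inequality. For the other values it follows from positivity, continuity and compactness. Theorem 1 with $m=3$ and $\eta<c_1/2$ now gives $N_3>0$. ∎

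### C.3 Proof of Theorem 2

After a shift and rescaling, the errors are standard normal. Then every $Y(\vartheta)$ is standard normal, $Q=\Phi^{-1}$ and $t_c=\sqrt{2\pi}$. Thus $\kappa_c=t_c\int\phi^2=1/\sqrt2$.

**Part 1.** For $t>t_c$, let $x>0$ be the unique solution of $x=t(\Phi(x)-\frac12)$, and put $u_\pm=\Phi(\pm x)$. The function $V'=Q-t(u-\frac12)$ is odd about $\frac12$ and strictly convex to its right. So the convex minorant of $V$ is constant on $[u_-,u_+]$ and equals $V$ elsewhere.

By (8), $\Theta_J<t$ on $(u_-,u_+)$ and $\Theta_J>t$ outside $[u_-,u_+]$. Lemma 4(1) gives $M/n\to u_+-u_-=\zeta$. Finally,

$$
K_J(t)=\zeta+t\int_{|y|>x}\phi^2,\qquad t=2x/\zeta,
$$

which is (3). The solution is unique because $x\mapsto t$ and $K_J$ are strictly increasing.

**Part 2.** We add two properties to $\mathcal E_n$. Each fails with probability at most $n^{-A'}$ at a fixed grid point. The first is

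$$
|k-nK_J(t)|\le C\sqrt n\log n\qquad\text{for all }t\le3. \tag{13}
$$

To prove it, let $\psi(Y)=Y-\operatorname{Prox}_{tL}(Y)$. This map is 1-Lipschitz and satisfies $\|\psi\|^2\le t^2n/12\le n$. Its derivative is almost everywhere an orthogonal projection of rank $k$. For $|\theta|<1$, the change of variables $Y\mapsto Y-\theta\psi(Y)$ gives

$$
E\big[(1-\theta)^k\exp\big(\theta\langle Y,\psi\rangle-\theta^2\|\psi\|^2/2\big)\big]=1 .
$$

Taking $\theta=\pm n^{-1/2}$ and using Markov's inequality, we get $|k-\langle Y,\psi\rangle|\le C\sqrt n\log n$ with the required probability.

Let $\psi_t(y)=y$ for $|y|\le x$ and $\psi_t(y)=t(\Phi(y)-\frac12)$ otherwise, with $x=0$ if $t\le t_c$. Let $\Pi$ be the projection onto nondecreasing functions in $L^2(0,1)$. By Part 1, $\psi_t\circ Q=Q-\Pi V'$. Gaussian integration by parts gives $\langle Q,\psi_t\circ Q\rangle=E\psi_t'(Z_1)=K_J(t)$.

Since $\Pi$ is nonexpansive, $K_J$ is Lipschitz, and

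$$
|\langle Y,\psi\rangle/n-K_J(t)|\le C\big(\|\hat Q-Q\|_{L^2}+1/n\big),
$$

where $\hat Q$ is the empirical quantile function. We have $E\|\hat Q-Q\|_{L^2}^2=O(\log\log n/n)$ (Bobkov and Ledoux, 2019). This norm is also an $n^{-1/2}$-Lipschitz function of $Y$. Gaussian concentration, a grid in $t$ and the monotonicity of $k$ now prove (13).

For the second property, let $w_0=\lceil n^{4/5}/\log^2n\rceil$. We require an interval $(a,a+w_0]$ within distance $n^{4/5}$ of $n/2$ on which every interval sum of $E_i-1+2w_0^{-1/2}$ is at most $\sqrt{w_0}/2$. By Donsker's theorem, each candidate interval succeeds with probability at least $c$. There are at least $\log^2n$ disjoint candidates, so the failure probability is at most $e^{-c\log^2n}$.

Now suppose $|k-n/\sqrt2|\le n^{3/5}$. By Lemma 2(3), $K_J$ increases at a rate bounded below on $[0,3]$. So (13) and the monotonicity of $k$ give $|t-t_c|\le Cn^{-2/5}$. In (10), both $\Gamma_{n+1}/n-1$ and $u_i-i/n$ are $O(\sqrt{\log n/n})$. Also,

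$$
1/J(u)=t_ce^{Q(u)^2/2}\ge t_c\big(1+\pi(u-\tfrac12)^2\big).
$$

Consider a tie of size $w\ge n^{4/5}$ and a tent spanning it. The indices with $|i-n/2|\ge w/8$ carry at least a third of the tent's weight. By (G1) and (T2),

$$
t_c\Big(1+c(w/n)^2-C\sqrt{\log n/w}\Big)\le t\le t_c+Cn^{-2/5}.
$$

Hence $w\le Cn^{4/5}(\log n)^{1/5}$.

On the interval $(a,a+w_0]$ we have $D_i\le tE_i(1+Cn^{-2/5})$. Every tent $(a,j,a+w_0)$ has $E$-average at most $1-w_0^{-1/2}$. Since $w_0^{-1/2}\sim n^{-2/5}\log n$, its $D$-average is below $t$. By (T1) the whole interval lies in one tie, so $M\ge w_0$. ∎

### C.4 Proof of Theorem 3

Put $I_\vartheta=J^\vartheta\sin\vartheta=rJ_r$. For $\vartheta>0$ this is the reciprocal of the derivative of the quantile function $\tilde Q$ of $W=Z_1+x\epsilon_1$, where $x=\cot\vartheta$. For $x>0$,

$$
\partial_x\tilde Q(u)=E[\epsilon_1\mid W=\tilde Q(u)],\qquad
\frac d{dy}E[\epsilon_1\mid W=y]=x\operatorname{Var}(\epsilon_1\mid W=y)>0 .
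$$

So $I_\vartheta(u)$ is strictly increasing in $\vartheta$ for each $u\in(0,1)$. Consequently $12\max I_\vartheta\int I_\vartheta$ increases continuously from $0$ to $3\sqrt2/\pi>1$, and $12(\int I_\vartheta)^2$ increases from $0$ to $3/\pi$. This gives the unique root $r_*=\tan\vartheta_*$. With $I_*=I_{\vartheta_*}$,

$$
\kappa_*=12\Big(\int I_*\Big)^2<\frac3\pi,\qquad
\sigma_*:=\sqrt{12\kappa_*}=12\int I_*=\frac1{\max I_*}.
$$

We use the reduction of Section C.1, now checking only auxiliary points. By Proposition 1 we may restrict $\mathcal A$ to points with $k=p$, so $K_J(t)=\kappa$ and $t>0$. Add the bound $|\|H\|^2-p|\le n^{2/3}$ to $\mathcal E_n$. Since $v=0$, an auxiliary point has $\bar\gamma=H/\|H\|$. After rescaling, (4) becomes

$$
t_n\|z\|=\|H\|\sin\vartheta_n .
$$

By (T3), $\|z\|^2\le n/12$, with asymptotic equality whenever $M=o(n)$. The quantity $\|Y-\operatorname{Prox}_{tL}(Y)\|=t\|z\|$ is nondecreasing in $t$, as for any proximal mapping. Applying Lemma 4(4) at times below $\min(t,t_c)$ therefore gives

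$$
\min(t,t_c)\le\sqrt{12\kappa}\,\sin\vartheta\le t .
$$

In particular $\vartheta>0$. Put $I=I_\vartheta$, $\sigma=t/\sin\vartheta$ and $\sigma_0=\sqrt{12\kappa}$. Then

$$
\min(\sigma,1/\max I)\le\sigma_0\le\sigma,\qquad K_I(\sigma)=\kappa .
$$

Suppose first that $t\le t_c$. Then $\sigma=\sigma_0$ and $\kappa=\sigma_0\int I$. Hence $\kappa=12(\int I)^2$ and $t/t_c=12\max I\int I$. This forces $\vartheta\le\vartheta_*$ and $\kappa\le\kappa_*$, with $t<t_c$ if $\kappa<\kappa_*$.

Suppose next that $t>t_c$. Then $\sigma_0\max I\ge1$. If $\kappa<\kappa_*$, then $\sigma_0<\sigma_*$, so $\vartheta>\vartheta_*$ and $I\ge I_*$. Since $K_J(t)$ is nondecreasing in both $J$ and $t$,

$$
\kappa=K_I(\sigma)\ge K_{I_*}(\sigma_0)=\frac{\sigma_0\sigma_*}{12}>\kappa,
$$

which is a contradiction.

Thus $\kappa<\kappa_*$ implies $t<t_c$ and $\kappa=12r^2(\int g_r^2)^2$, while $\kappa>\kappa_*$ implies $t>t_c$. Lemma 4(4) completes the proof. ∎

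### C.5 Proof of Theorem 4

The construction of $\hat Y$ is scale equivariant, so we work in the setting of Lemma 4. Put $q(u)=1/J(u)-t$ if $\Theta_J(u)>t$, and $q(u)=0$ otherwise. We claim that $q_{\lceil nu\rceil}\to q(u)$ for almost every $u$.

If $\Theta_J(u)>t$, Lemma 4(1) and (T3) give $z_i=\varrho_i+O(\ell/n)$ near rank $nu$. With $j=\lceil nu\rceil$, (G1) then gives

$$
q_j=\frac1w\sum_{i=j}^{j+w-1}D_i-t_n+O(\ell/w)\to\frac1{J(u)}-t .
$$

If $\Theta_J(u)<t$, then $q_j=0$ for large $n$.

Finally, suppose $\Theta_J(u)=t=1/J(u)$ and $q_j\ne0$. Let $j_1\le j_2$ be the first and last open gaps in the window. By (T3), $z_{j_1}\le\varrho_{j_1}$ and $z_{j_2+1}\ge\varrho_{j_2+1}$. So, by (G1),

$$
0\le q_j\le\frac1w\sum_{i=j_1}^{j_2}(D_i-t_n)=o(1).
$$

This proves the claim. By bounded convergence, for every $x>0$,

$$
\frac1n\sum_j\frac x{x+q_j}\to\int_0^1\frac x{x+q(u)}\,du .
$$

The limit is positive, and it is strictly increasing in $x$ by Lemma 2(3). If $t>0$, its value at $x=t$ is $K_J(t)=\lim k/n$. If $t=0$, then $k/n\to0$. In both cases $\hat t\to t$.

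Therefore $\hat Y-Y(\vartheta_n)=(\hat t-t_n)z$ tends to zero in the maximum norm. By (G1), the empirical distribution function of $Y(\vartheta_n)$ is uniformly within $o(1)$ of the population one. The population densities are uniformly bounded, so the same holds for $\hat Y$. ∎
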